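# Polynomial-Time Fast-Forwarding of Brownian Motion in Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that reflected Brownian motion in a convex body can be run for an exponentially long time at polynomial cost. Given a membership oracle and inner and outer radii, its position at time $T$, from any starting point, can be sampled to within variation distance $\varepsilon$ in time polynomial in the dimension $n$, in $1/\varepsilon$, and in the logarithms of $T$ and the radii. The whole trajectory is replaced by $O(\sqrt n/\varepsilon)$ Gibbs sampling steps. The error bound extends to all log-concave targets, with $n$ increased by the initial height of the potential, and is sharp in that class. It also applies to Metropolis walks with Lipschitz convex potentials and inverse-polynomially small steps.

## 1 Introduction

Dyer, Frieze and Kannan [11] showed that a random walk can produce an almost uniform point of a convex body $K\subseteq\mathbb R^n$ in polynomial time. If $rB\subseteq K\subseteq RB$, where $B$ is the unit ball, the cost depends on $R/r$ only through its logarithm, because $K$ is first rounded by an affine map. See [14, 19, 20] for later developments. Thus the *limiting* distribution of a walk in $K$ can be sampled quickly, even when the walk itself would take exponentially long to reach it.

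Bubley, Dyer and Jerrum [8] analysed a Metropolis walk by coupling. Their argument needed very short steps, and to compensate they showed how to jump over a block of steps without simulating each one. The blocks have a fixed length, so the cost of $k$ steps remains linear in $k$. This raises a general question. Can the position of a walk in a convex body at an *arbitrary* time be sampled at a cost polynomial in the logarithm of that time?

We consider first the continuous limit of these walks, reflected Brownian motion. The difficult range is $r^2\ll T\ll R^2$. Rounding is unavailable, since it changes the process. The known bounds for Euler-type schemes [7, 17, 22] call for a number of steps polynomial in $T/r^2$, and path-space rejection methods such as [9] assume a smooth potential. For general reversible chains, the quantum method of [4] gives a quadratic saving.

Nor can one take long steps and project back onto $K$. In a very thin cone the true motion is close to an $n$-dimensional Bessel process, driven outwards by the growth of the cross-section, and the projected walk misses this drift altogether. Similar failures of implicit methods are discussed in [18]. A general body may have $n$ different widths, all varying from place to place.

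We show that a single scheme handles all these scales. Let $V$ be a convex potential, for example $0$ on $K$ and $\infty$ outside, and let $H_t$ be the transition kernel of the diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,$$
reflected at the boundary of $\{V<\infty\}$. A *proximal step* $P_h$ from $x$ draws $y\sim N(x,hI)$, and then draws the new point from the density
$$\pi_{y,h}(z)\ \propto\ \exp\big(-V(z)-|z-y|^2/2h\big).$$

**Theorem 1** *Let $V:\mathbb R^n\to(-\infty,\infty]$ be convex and lower semicontinuous, with $0<\int e^{-V}<\infty$. Let $V(x)<\infty$, and put*
$$m=n+V(x)-\inf V.$$
*Given $T>0$ and $N\ge1$, let $h_1,\dots,h_N$ have sum $T$, with $h_k$ proportional to $k^2(N+1-k)^2$. Then*
$$\mathrm{d_{TV}}(\delta_xP_{h_1}\cdots P_{h_N},\ \delta_xH_T)\le C\sqrt m/N,\tag{1}$$
*where $C$ is an absolute constant. With equal steps $h_k=T/N$, the distance is at most $C\sqrt{m/N}$.*

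For a convex body $m=n$, so the bound involves neither $T$, nor $x$, nor the shape of $K$. Each proximal step is an ordinary sampling problem, to which rounding does apply. This gives our main result.

**Theorem 2** *Let $V,x,m$ be as above. Suppose we have an evaluation oracle for $V$, and radii with $rB\subseteq\{V\le\inf V+n\}\subseteq RB$. Then $\delta_xH_T$ can be sampled to within variation distance $\varepsilon$ by $O(\sqrt m/\varepsilon)$ calls to a log-concave sampler, in total time polynomial in*
$$m,\quad 1/\varepsilon,\quad \ln(R/r),\quad |\ln(T/r^2)|.$$
*In particular this holds, with $m=n$, for reflected Brownian motion from any point of a convex body $rB\subseteq K\subseteq RB$ given by a membership oracle.*

Polynomial-time uniform sampling is the special case of large $T$. As far as we know, no earlier algorithm for general bodies was polynomial in both logarithms. We also show that no choice of step lengths improves (1) by more than a constant factor, and that every oracle algorithm must pay a power of $m$. Finally we treat two discrete walks: the proximal walk with any step length, and Metropolis walks such as that of [8], when $V$ is Lipschitz and the step is inverse-polynomially small.

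Proximal steps were developed for sampling the stationary distribution by Lee, Shen and Tian [16] and by Chen, Chewi, Salim and Wibisono [10]. For convex bodies they underlie the In-and-Out walk [15]. We use the differential identities of [10, 13, 23] and the shifting argument of [1].

The closest analogues of Theorem 1 are the smoothness-free error bounds for the implicit Euler method in Hilbert space [21] and in Wasserstein space [2]. The Wasserstein step, however, is an optimisation over probability measures, and is not given by a Markov kernel that one could sample. Our new ingredients are Lemma 3, which bounds the error of a step by a product of two telescoping quantities, and the random interpolation of section 3.2, which makes both telescope at once.

Throughout, $C$ and $c$ denote positive absolute constants, whose values may change. As in [8], we assume exact real arithmetic and access to Normal variates.

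Section 2 contains the background. In section 3 we prove Theorem 1. Section 4 gives the algorithms and lower bounds, and section 5 lists what remains open.

## 2 Background and preliminaries

### 2.1 Smoothing $V$

Normalise $V$ so that $\pi=e^{-V}$ is a probability density. Formally, $H_t$ is the semigroup of the Dirichlet form $\int|\nabla g|^2d\pi$, with generator $L=\Delta-\nabla V\cdot\nabla$. Ambrosio, Savaré and Zambotti [3] construct it from every point of the support of $\pi$, and prove the following stability theorem. If log-concave measures $\pi^j$ converge weakly to $\pi$, and $x$ lies in all their supports and in that of $\pi$, then $\delta_xH^j_t\to\delta_xH_t$ weakly.

It therefore suffices to prove Theorem 1 when $V$ is smooth and strongly convex, with bounded derivatives of every order from the second on. Indeed, let $\gamma_s$ be the $N(0,sI)$ density, and put
$$U^j(z)=\min_y\{V(y)+j|z-y|^2/2\},\qquad V^j(z)=(U^j*\gamma_{1/j^2})(z)+|z|^2/j.$$
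These potentials have the stated regularity and converge pointwise to $V$. Also $V^j\ge U^1\ge\inf V$, and $e^{-U^1}$ is integrable. By dominated convergence, $\pi^j$ and each $\pi^j_{y,h}$ converge in variation distance, and hence so does the law after $N$ proximal steps. Finally $\limsup m_j\le m$, and variation distance is lower semicontinuous under weak convergence.

We assume this regularity until the end of section 3. A *test function* is a smooth function which is bounded together with all its derivatives. A *regular density* is a test function $f$ with $\inf f>0$ and $\int f\,d\pi=1$. The operators below preserve test functions and positive lower bounds, and our measures have Gaussian tails. This justifies the differentiations and integrations by parts.

### 2.2 Entropy and information

For a probability measure $\mu=f\pi$, write
$$\operatorname{Ent}(\mu)=\operatorname{Ent}(f)=\int f\ln f\,d\pi,\qquad J(\mu)=J(f)=\int\frac{|\nabla f|^2}{f}\,d\pi,$$
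and let $W_2$ be the quadratic Wasserstein distance. We use the following standard consequences of the convexity of $V$ [2, 5].

Two copies of the diffusion driven by the same noise never move apart. Along the flow, $J$ is nonincreasing and $\frac d{dt}\operatorname{Ent}(H_tf)=-J(H_tf)$. Moreover
$$t|\nabla H_tg|^2\le H_t(g^2)-(H_tg)^2,\tag2$$
$$W_2^2(\mu,\mu H_t)\le t\big(\operatorname{Ent}(\mu)-\operatorname{Ent}(\mu H_t)\big),\tag3$$
$$\operatorname{Ent}(\mu H_t)\le E_t(\mu):=\inf_\nu\Big\{\operatorname{Ent}(\nu)+\frac{W_2^2(\mu,\nu)}{2t}\Big\}.\tag4$$

### 2.3 The proximal step

Let $\pi_s=\pi*\gamma_s=e^{-V_s}$, and define
$$Q_sg(y)=\int g\,d\pi_{y,s},\qquad Q_s^*g=\gamma_s*g.$$
These operators are adjoint between $L^2(\pi)$ and $L^2(\pi_s)$. Thus $P_s=Q_s^*Q_s$ is reversible with respect to $\pi$. We take $P_0$ to be the identity.

If $\mu=f\pi$ then $\mu*\gamma_s=(Q_sf)\pi_s$. Accordingly, $\operatorname{Ent}(Q_sf)$ and $J(Q_sf)$ are always taken relative to $\pi_s$.

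With $Z\sim\pi_{y,s}$, differentiation gives
$$\nabla Q_sg(y)=\operatorname{Cov}(g(Z),Z)/s,\qquad s\nabla^2V_s(y)=I-\operatorname{Cov}(Z)/s.$$
The Brascamp–Lieb inequality [6] states that $\operatorname{Var}g(Z)\le s\,\mathbf E|\nabla g(Z)|^2$. In particular $\operatorname{Cov}(Z)\preceq sI$. Hence $V_s$ is convex, and
$$|\nabla Q_sg(y)|^2\le\operatorname{Var}g(Z)/s.\tag5$$

### 2.4 Technical results

Below, $g$ is a test function and $f$ is a regular density. The first two lemmas are known [1, 10, 13, 16, 23], and we include their short proofs.

**Lemma 1** *The measures $\pi_{y,s}$ and $\pi_{y',s}$ can be coupled at distance at most $|y-y'|$. Also*
$$J(P_sf)\le J(Q_sf)\le J(f),\qquad \operatorname{Ent}(P_sf)\le\operatorname{Ent}(Q_sf)\le E_s(f\pi).$$

**Proof:** Run the Langevin diffusions for the two measures from one point with the same noise. Their distance $d$ satisfies $d'\le(|y-y'|-d)/s$, so it never exceeds $|y-y'|$. Letting time tend to infinity gives the coupling.

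Hence $|\nabla Q_sf|\le Q_s|\nabla f|$, and by Cauchy–Schwarz $|\nabla Q_sf|^2/Q_sf\le Q_s(|\nabla f|^2/f)$. The same holds for $Q_s^*$. Integrating gives the inequalities for $J$.

The first entropy inequality is data processing. For the second, let $(X,X')$ be an optimal coupling of $f\pi$ and $\nu$, let $X''\sim\pi$, and let $G\sim\gamma_s$ be independent of these. By the chain rule and convexity, the relative entropy of $(X',X+G)$ with respect to $(X'',X''+G)$ is at most $\operatorname{Ent}(\nu)+\mathbf E|X-X'|^2/2s$. Now discard the first coordinate. This part applies to any initial measure. □

**Lemma 2** *For $s>0$ and $F=Q_sf$,*
$$\frac d{ds}\int(P_sg)f\,d\pi=-\int\nabla Q_sg\cdot\nabla F\,d\pi_s,\qquad \frac d{ds}\operatorname{Ent}(F)=-\tfrac12J(F),$$
$$-\frac d{ds}J(F)\ge2\int\frac{\nabla F^{\mathsf T}\,\nabla^2V_s\,\nabla F}{F}\,d\pi_s\ge0.$$

**Proof:** Let $\mathcal D=\partial_s-\frac12\Delta+\nabla V_s\cdot\nabla$. Then $(\partial_s-\frac12\Delta)(u\pi_s)=(\mathcal Du)\pi_s$. It follows that $\mathcal DQ_sg=0$, and that $\frac d{ds}\int u\,d\pi_s=\int\mathcal Du\,d\pi_s$.

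The chain rule gives $\mathcal D(FQ_sg)=-\nabla F\cdot\nabla Q_sg$ and $\mathcal D(F\ln F)=-|\nabla F|^2/2F$. These prove the two identities.

Differentiating $\mathcal DF=0$ gives $\mathcal D\nabla F=-\nabla^2V_s\nabla F$. Since $(F,p)\mapsto|p|^2/F$ is convex,
$$\mathcal D\big(|\nabla F|^2/F\big)\le-2\nabla F^{\mathsf T}\nabla^2V_s\nabla F/F.$$
This proves the inequality. □

The error of a proximal step will come entirely from the failure of $Q_s$ to commute with the gradient. The next lemma controls this failure.

**Lemma 3** *At every $y$, and for every $w\in\mathbb R^n$,*
$$\big(w\cdot(Q_s\nabla g-\nabla Q_sg)\big)^2\le\big(Q_s|\nabla g|^2-|\nabla Q_sg|^2\big)\cdot s\,w^{\mathsf T}\nabla^2V_s\,w.$$

**Proof:** With expectations under $\pi_{y,s}$, the bilinear form
$$q(u,v)=\mathbf E(\nabla u\cdot\nabla v)-\operatorname{Cov}(u,v)/s$$
is positive semidefinite, by Brascamp–Lieb. Take $v(z)=w\cdot z$. Then
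$$q(g,v)=w\cdot(Q_s\nabla g-\nabla Q_sg),\qquad q(v,v)=s\,w^{\mathsf T}\nabla^2V_sw.$$
By (5), $q(g,g)\le Q_s|\nabla g|^2-|\nabla Q_sg|^2$. Now apply Cauchy–Schwarz to $q$. □

## 3 Analysis of the simulation

A *scheme* is a finite product of kernels $P_h$ and $H_h$, performed from left to right. Its *duration* is the sum of the subscripts. In 3.1 we prove estimates common to all schemes. In 3.2 we exchange one diffusion step for a proximal step, and in 3.3 we exchange them all.

### 3.1 Regularity of the schemes

By section 2.2 and Lemma 1, two runs of a scheme $M$ can be coupled so that they never move apart. Hence $|\nabla Mg|\le M|\nabla g|$, and $M$ increases neither $W_2$ nor $J$.

**Lemma 4** *Let $M$ be a scheme of duration $t$.*

*(i) If $0\le g\le1$, then $|\nabla Mg|^2\le1/4t$.*

*(ii) If $\mu$ has a regular density and $\int|z-x|^2d\mu\le mt$, then*
$$\int|z-x|^2\,d(\mu M)\le4mt,\qquad J(\mu M)\le36m/t.$$

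**Proof:** (i) We show that $t|\nabla Mg|^2\le M(g^2)-(Mg)^2$. For $H_t$ this is (2). For $P_t$, (5) shows that the right side is at least $tQ_t^*|\nabla Q_tg|^2\ge t|\nabla P_tg|^2$. For a product $M=M_1M_2$ with durations $t_1,t_2$, decomposing the variance shows that the right side is at least
$$t_2M_1|\nabla M_2g|^2+t_1|\nabla Mg|^2\ge t|\nabla Mg|^2.$$

(ii) Convexity gives $(z-x)\cdot\nabla V(z)\ge V(z)-V(x)\ge n-m$. So $L|z-x|^2\le2m$, and $H_h$ adds at most $2mh$ to the second moment about $x$.

For $Z\sim\pi_{y,h}$, integration by parts gives
$$\mathbf E\big[(Z-x)\cdot\big(\nabla V(Z)+(Z-y)/h\big)\big]=n.$$
Thus $\mathbf E[(Z-x)\cdot(Z-y)]\le mh$, which implies $\mathbf E|Z-x|^2\le|y-x|^2+2mh$. The Gaussian move adds a further $nh$, so $P_h$ adds at most $3mh$. This proves the moment bound. It also shows that $W_2^2(\mu,\mu M)\le9mt$.

Next, if $M'$ is $P_h$ or $H_h$, then for any measure $\mu'$,
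$$E_s(\mu'M')\le E_{s+h}(\mu').\tag6$$
To see this, take any $\nu$, and let $\nu'$ lie a fraction $h/(s+h)$ of the way along a $W_2$-geodesic from $\nu$ to $\mu'$. Use $\nu'M'$ as the competitor in $E_s(\mu'M')$. By (4) or Lemma 1,
$$E_s(\mu'M')\le\operatorname{Ent}(\nu)+\frac{W_2^2(\nu,\nu')}{2h}+\frac{W_2^2(\nu',\mu')}{2s}=\operatorname{Ent}(\nu)+\frac{W_2^2(\nu,\mu')}{2(s+h)}.$$

Now regard a step $P_h$ as running $Q_s$ for $0\le s\le h$, and then applying $Q_h^*$ instantaneously. Let $e$ be the entropy at time $t/2$. By (4), Lemma 1 and (6),
$$e\le E_{t/2}(\mu)\le\operatorname{Ent}(\mu M)+W_2^2(\mu,\mu M)/t\le\operatorname{Ent}(\mu M)+9m.$$
On the other hand, the entropy always falls at rate at least $J/2$, and $J$ never increases. Hence $e-\operatorname{Ent}(\mu M)\ge\frac t4J(\mu M)$. □

### 3.2 Exchanging one step

Fix $h$, $f$ and $g$. For $0\le s\le h$ let $M_s=P_sH_{h-s}$, which acts on densities by $M_s^*=H_{h-s}P_s$. Define
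$$\varphi(s)=\int(M_sg)f\,d\pi,$$
$$a(s)=\int|\nabla g|^2M_s^*f\,d\pi-\int|\nabla M_sg|^2f\,d\pi,\qquad b(s)=J(f)-J(M_s^*f).$$
Both $a$ and $b$ are nonnegative.

We pass from $M_0=H_h$ to $M_h=P_h$ by choosing $s$ at random. For $0\le\theta\le1$, let $\mathbf E_\theta$ denote expectation when
$$s=\begin{cases}0&\text{with probability }(1-\theta)^2,\\ \text{a uniform point of }[0,h]&\text{with probability }2\theta(1-\theta),\\ h&\text{with probability }\theta^2.\end{cases}\tag7$$
The uniform part will account for $a$, and the two atoms for $b$.

**Lemma 5** *For $0<\theta<1$,*
$$\Big|\frac d{d\theta}\mathbf E_\theta\varphi\Big|\le h\sqrt{\frac{\mathbf E_\theta a\cdot\mathbf E_\theta b}{\theta(1-\theta)}}.$$

**Proof:** Write $\tilde g=H_{h-s}g$, $F=Q_sf$ and $\rho(s)=-\frac d{ds}J(Q_sf)$. By Lemma 2, and since $\nabla P_sf=Q_s^*\nabla F$,
$$\varphi'(s)=\int\nabla\tilde g\cdot\nabla P_sf\,d\pi-\int\nabla Q_s\tilde g\cdot\nabla F\,d\pi_s=\int(Q_s\nabla\tilde g-\nabla Q_s\tilde g)\cdot\nabla F\,d\pi_s.$$
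Apply Lemma 3 with $w=\nabla F$, then Cauchy–Schwarz with weight $F$, and then Lemma 2. This gives
$$\varphi'(s)^2\le\tfrac12s\rho(s)\int\big(Q_s|\nabla\tilde g|^2-|\nabla Q_s\tilde g|^2\big)F\,d\pi_s.$$
The two parts of the integral satisfy
$$\int(Q_s|\nabla\tilde g|^2)F\,d\pi_s=\int|\nabla\tilde g|^2P_sf\,d\pi\le\int|\nabla g|^2M_s^*f\,d\pi,$$
$$\int|\nabla Q_s\tilde g|^2F\,d\pi_s=\int(Q_s^*|\nabla Q_s\tilde g|^2)f\,d\pi\ge\int|\nabla M_sg|^2f\,d\pi.$$
Therefore
$$\varphi'(s)^2\le\tfrac12h\,a(s)\rho(s).\tag8$$

Put $u=1-s/h$. We claim that
$$\int_0^h\rho\,ds\le b(h),\qquad\int_0^hu\rho\,ds\le b(0).\tag9$$
The first inequality follows from Lemma 1. For the second, use $(H_hf)\pi$ as the competitor in $E_h(f\pi)$. Then Lemma 1 and (3) give
$$\operatorname{Ent}(Q_hf)\le\tfrac12\big(\operatorname{Ent}(f)+\operatorname{Ent}(H_hf)\big).$$
Hence
$$\int_0^hJ(Q_sf)\,ds=2\big(\operatorname{Ent}(f)-\operatorname{Ent}(Q_hf)\big)\ge\operatorname{Ent}(f)-\operatorname{Ent}(H_hf)\ge hJ(H_hf).$$
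Integrating by parts, $\int_0^hu\rho\,ds\le J(f)-h^{-1}\int_0^hJ(Q_sf)\,ds\le b(0)$, as claimed.

The variable in (7) exceeds $s$ with probability $\theta^2+2\theta(1-\theta)u$. Since $\varphi$ is continuous on $[0,h]$ and $\varphi'$ is bounded, it follows that
$$\frac d{d\theta}\mathbf E_\theta\varphi=2\int_0^hp\,\varphi'\,ds,\qquad p=\theta(1-u)+(1-\theta)u.$$
By convexity $p^2\le\theta^2+(1-\theta)^2u$. So (9) gives
$$\int_0^hp^2\rho\,ds\le\theta^2b(h)+(1-\theta)^2b(0)\le\mathbf E_\theta b.$$
Also $\int_0^ha\,ds\le h\,\mathbf E_\theta a/(2\theta(1-\theta))$. The Lemma now follows from (8) and Cauchy–Schwarz. □

### 3.3 Exchanging all the steps

We now prove Theorem 1. We may assume $N\ge3$. Let $t_k=h_1+\dots+h_k$, and let $g$ be a test function with values in $[0,1]$. We start from a measure $\mu$ with a regular density and $\int|z-x|^2d\mu\le mh_1$. Our bounds will be uniform in $\mu$ and $g$, so we may let $\mu\to\delta_x$ and take the supremum over $g$ at the end.

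Consider the random scheme $M^1\cdots M^N$ in which $M^1=P_{h_1}$, $M^N=H_{h_N}$, and
$$M^k=P_{s_k}H_{h_k-s_k}\qquad(1<k<N).$$
Here the $s_k$ are independent and distributed as in (7), with $h=h_k$ and a common $\theta$. Let $f_k$ be the density of $\mu M^1\cdots M^k$, and let $g_k=M^{k+1}\cdots M^Ng$. Put
$$\Phi(\theta)=\mathbf E\int g_0\,d\mu,\qquad G_k=\mathbf E\int|\nabla g_k|^2f_k\,d\pi,\qquad J_k=\mathbf E\,J(f_k).$$
The $G_k$ are nondecreasing and the $J_k$ are nonincreasing. By Lemma 4,
$$G_k\le\frac1{4(T-t_k)},\qquad J_k\le\frac{36m}{t_k}\qquad(1\le k<N).\tag{10}$$

The derivative of $\Phi$ is a sum with one term for each $s_k$. Neither $f_{k-1}$ nor $g_k$ depends on $s_k$, so Lemma 5 applies conditionally on the other variables. The corresponding $a$ and $b$ have overall expectations $G_k-G_{k-1}$ and $J_{k-1}-J_k$. By Cauchy–Schwarz,
$$|\Phi'(\theta)|\le\frac{\Sigma}{\sqrt{\theta(1-\theta)}},\qquad\Sigma=\sum_{k=2}^{N-1}h_k\sqrt{(G_k-G_{k-1})(J_{k-1}-J_k)}.\tag{11}$$

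For the graded steps of Theorem 1 we have
$$h_k\le\frac{CTk^2(N+1-k)^2}{N^5},\qquad t_k\ge\frac{cTk^3}{N^3},\qquad T-t_k\ge\frac{cT(N-k)^3}{N^3}.$$
Summation by parts and (10) give
$$\sum_{k=2}^{N-1}k^4(J_{k-1}-J_k)\le C\sum_{k=1}^{N-1}k^3J_k\le\frac{CmN^4}T,$$
$$\sum_{k=2}^{N-1}(N+1-k)^4(G_k-G_{k-1})\le C\sum_{k=1}^{N-1}(N-k)^3G_k\le\frac{CN^4}T.$$
Hence $\Sigma\le C\sqrt m/N$, again by Cauchy–Schwarz.

For equal steps $h=T/N$, split the sum at $j=\lceil N/2\rceil$. This gives
$$\Sigma\le h\sqrt{G_jJ_1}+h\sqrt{G_{N-1}J_j}\le C\sqrt{m/N}.$$
In either case, integrating (11) gives a bound of the same order for $|\Phi(1)-\Phi(0)|$.

It remains to exchange the first and last steps. The scheme at $\theta=0$ is $P_{h_1}H_{T-h_1}$. By Lemma 4(ii), $W_2(\mu P_{h_1},\mu H_{h_1})\le4\sqrt{mh_1}$. So by Lemma 4(i),
$$\Big|\Phi(0)-\int H_Tg\,d\mu\Big|\le C\sqrt{mh_1/T}.$$

The scheme at $\theta=1$ is $P_{h_1}\cdots P_{h_{N-1}}H_{h_N}$. Let $f$ be the density before its last step, so that $J(f)\le Cm/T$. By (2) and (5), both $|\nabla H_sg|$ and $|\nabla Q_sg|$ are at most $1/(2\sqrt s)$. Using Lemmas 1 and 2, the $s$-derivatives of $\int(H_sg)f\,d\pi$ and $\int(P_sg)f\,d\pi$ are therefore at most $\sqrt{J(f)/4s}$ in absolute value. Thus
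$$\Big|\Phi(1)-\int P_{h_1}\cdots P_{h_N}g\,d\mu\Big|\le2\sqrt{h_NJ(f)}\le C\sqrt{mh_N/T}.$$

Finally, $h_1=h_N$ is at most $CT/N^3$ for graded steps, and equals $T/N$ for equal steps. This completes the proof of Theorem 1. □

## 4 Algorithms

### 4.1 A fast simulation of the diffusion

We use polynomial-time log-concave sampling in the following form. Suppose we have an evaluation oracle for a lower semicontinuous convex $U$, and numbers $A\ge n$, $r$ and $R'$ with
$$rB\subseteq\{U\le\inf U+A\}\subseteq R'B.$$
Then the density proportional to $e^{-U}$ can be sampled to within variation distance $\delta$ in time polynomial in $n$, $1/\delta$, $\ln A$ and $\ln(R'/r)$. One approximately minimises $U$ and rounds a level set by the ellipsoid method [12], and then runs a random walk [20]. Faster rounding methods are given in [14, 19].

**Proof of Theorem 2:** The number $2n+V(x)-V(0)$ lies between $m$ and $2m$. So we can choose $N=O(\sqrt m/\varepsilon)$ for which the bound (1) is at most $\varepsilon/2$. We perform the $N$ proximal steps, each to within variation distance $\varepsilon/4N$.

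A step has $U(z)=V(z)+|z-y|^2/2h$. Put $A=n+(|y|+r)^2/2h$. On $rB$ we have $U\le\inf V+A\le\inf U+A$. Also, by convexity,
$$\{U\le\inf U+A\}\subseteq\{V\le\inf V+2A\}\subseteq(4A/n+1)RB.$$
Similarly $|x|\le(2m/n+1)R$.

The moment estimate in the proof of Lemma 4 survives the limit of section 2.1, and gives $\mathbf E|y-x|^2\le4mT$ at each exact step. So, except with probability $\varepsilon/4$, every $y$ satisfies $|y-x|^2\le16NmT/\varepsilon$. We stop if a point exceeds this bound, with $m$ replaced by its estimate. Since $h\ge cT/N^3$, it follows that $\ln A$ is polynomial in the stated parameters. □

The same method simulates $k$ steps of the proximal walk $P_h$, for any $h$ and any $k$. If $k\le Cm/\varepsilon^2$, we perform the steps one by one. Otherwise, by the last part of Theorem 1, we may sample from $\delta_xH_{kh}$ instead. Either way $O(m/\varepsilon^2)$ calls suffice.

### 4.2 A fast simulation of Metropolis walks

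Suppose now that $V$ is convex and $\lambda$-Lipschitz on $\mathbb R^n$. Let $S$ be the walk which proposes $y'\sim N(y,\sigma^2I)$ and accepts with probability $\alpha(y,y')$. We assume that $w(y,y')=\pi(y)\alpha(y,y')$ is symmetric, and that for some $\kappa\ge0$,
$$\alpha(y,y')\ge e^{-\kappa-\lambda|y-y'|}.$$
Put $\eta=\kappa+\lambda\sigma\sqrt n$. This bounds the rejection probability at every point.

The usual Metropolis rule has $\kappa=0$. The walk of [8], whose potential is essentially the gauge function of a body $B\subseteq K\subseteq RB$, has $\eta=O(1/nR)$.

**Theorem 3** *Under these assumptions, for $k\ge2$ and $D=m\ln(k+1)$,*
$$\mathrm{d_{TV}}(\delta_xS^k,\ \delta_xH_{k\sigma^2/2})\le C\big(D^2\eta+D^{5/2}k^{-1/2}\big)^{1/3}.$$

The error grows only with $\ln k$. Suppose that $\eta\le c\varepsilon^3/D^2$, that $\alpha$ can be evaluated, and that $V$ is given as in Theorem 2. Then we can sample the position after $k$ steps to within $\varepsilon$ at a cost polynomial in $\ln k$ and the other parameters of that theorem. We run the walk directly if $k\le CD^5/\varepsilon^6$, and use Theorem 2 otherwise.

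**Proof:** Let $\tau=\sigma^2/2$ and $\zeta=\eta+\sqrt{D/k}$. We may assume that $D^2\zeta$ is less than a small constant. Inner products and $L^1$ norms refer to $\pi$, and $z$ denotes an $N(0,\sigma^2I)$ vector.

Let $f_1\pi=N(x,\sigma^2I)$ and $f_j=S^{j-1}f_1$. Then $f_k\pi$ is within $\eta$ of $\delta_xS^k$. Put
$$e_j=\mathbf E\int w(y,y+z)\Big(\sqrt{f_j(y+z)}-\sqrt{f_j(y)}\Big)^2dy=2\big\langle\sqrt{f_j},(I-S)\sqrt{f_j}\big\rangle.$$
For any random variable $Y\ge0$, Cauchy–Schwarz gives
$$\mathbf E\Big[Y\int w(y,y+z)\,|f_j(y+z)-f_j(y)|\,dy\Big]\le2\sqrt{e_j\,\mathbf EY^2}.\tag{12}$$
In particular $\|(S-I)f_j\|_1\le2\sqrt{e_j}$.

*The sum of the $e_j$.* Choose three $N(0,\sigma^2I)$ vectors with sum zero, and use them as the sides of a triangle $y_0,y_1,y_2$. With probability at least $2/3$, all sides have length at most $3\sigma\sqrt n$, and then all have weight $w\ge\pi(y_0)/2$. For any function $u$,
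$$4u(y_0)^2\le3\sum_{i<i'}\big(u(y_i)+u(y_{i'})\big)^2.$$
Integrating over $y_0$ shows that $I+S\succeq cI$, and hence $I-S^2\succeq c(I-S)$.

Under any probability measure, the entropy of a nonnegative function is at least the variance of its square root. Applying this to each $S(y,\cdot)$ gives
$$\operatorname{Ent}(f_j)-\operatorname{Ent}(f_{j+1})\ge\big\langle\sqrt{f_j},(I-S^2)\sqrt{f_j}\big\rangle\ge ce_j.$$
Between $f_1\pi$ and $f_k\pi$, the mean of $V$ falls by at most $m$. The differential entropy rises by at most $n\ln k$, since the final second moment about $x$ is at most $k^2n\sigma^2$. Therefore
$$\sum_{j<k}e_j\le CD.\tag{13}$$

*One step.* Let $u$ be a bounded $\Lambda$-Lipschitz function with $Lu$ bounded. We claim that
$$|\langle(S-I)u-\tau Lu,f_j\rangle|\le C\big(\sigma\sqrt n\,\eta\Lambda+\tau\|Lu\|_\infty\big)\sqrt{e_j}.\tag{14}$$
By reversibility,
$$\langle(S-I)u,f_j\rangle=-\tfrac12\mathbf E\int w(y,y+z)\big(u(y+z)-u(y)\big)\big(f_j(y+z)-f_j(y)\big)dy.$$
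Replace $w(y,y+z)(u(y+z)-u(y))$ by $\int_0^1(\pi\nabla u)(y+tz)\cdot z\,dt$. Along the segment, $\pi$ is within a factor $e^{\kappa+2\lambda|z|}$ of $w(y,y+z)$. So by (12) the error is at most $C\sigma\sqrt n\,\eta\Lambda\sqrt{e_j}$.

The line integral changes sign when the segment is reversed, and $\operatorname{div}(\pi\nabla u)=\pi Lu$ in the weak sense. Gaussian integration by parts therefore turns the new expression into
$$\sigma^2\int_0^1t\;\mathbf E\int(Lu)(y)\,f_j(y-tz)\,\pi(y)\,dy\,dt.$$
The vector $-tz$ is distributed as a sum of two correlated $N(0,\sigma^2I)$ vectors. Two applications of (12) thus give $\mathbf E\|f_j(\cdot-tz)-f_j\|_1\le C\sqrt{e_j}$. This proves (14).

*Summing the errors.* Fix an integer $\ell\ge1$ and a test function $0\le g\le1$. For real $j\in[1,k]$, put
$$g_j=\frac1{\ell\tau}\int_{\ell\tau}^{2\ell\tau}H_{(k-j)\tau+t}\,g\,dt.$$
Lemma 4(i) also survives the limit of section 2.1. It shows that $g_j$ is $\Lambda_j$-Lipschitz, where $\Lambda_j=(4\tau(k-j+\ell))^{-1/2}$.

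In time $t$ the diffusion moves an expected distance at most $\lambda t+\sqrt{2nt}$. Since $\ell\tau Lg_j=(H_{\ell\tau}-I)H_{(k-j+\ell)\tau}g$, we obtain
$$\tau\|Lg_j\|_\infty\le\sigma\sqrt n\,(\eta+\ell^{-1/2})\Lambda_j.$$
With $u=\int_j^{j+1}g_i\,di$ we have $g_j-g_{j+1}=\tau Lu$. Hence
$$\langle g_{j+1},f_{j+1}\rangle-\langle g_j,f_j\rangle=\langle(S-I)u-\tau Lu,f_j\rangle+\langle g_{j+1}-u,(S-I)f_j\rangle.$$
By (14), and since $\|g_{j+1}-u\|_\infty\le\tau\|Lg_{j+1}\|_\infty$, both terms have absolute value at most $C\sigma\sqrt n(\eta+\ell^{-1/2})\Lambda_{j+1}\sqrt{e_j}$. Now $\sigma^2\sum_j\Lambda_j^2\le C\ln(k+1)$, so (13) gives
$$|\langle g_k,f_k\rangle-\langle g_1,f_1\rangle|\le CD(\eta+\ell^{-1/2}).$$

*The two ends.* The function $H_{k\tau}g$ is $(4k\tau)^{-1/2}$-Lipschitz. So the displacement bound gives $|\langle g_1,f_1\rangle-H_{k\tau}g(x)|\le C\ell\sqrt{n/k}$.

At the other end, let $\ell\tau\le t\le2\ell\tau$ and $i=\lceil t/\tau\rceil$. In variation distance, $\delta_yS^i$ is within $2\ell\eta$ of $N(y,2i\tau I)$. By Girsanov's theorem and Pinsker's inequality, $\delta_yH_t$ is within $\lambda\sqrt t\le\ell\eta$ of $N(y,2tI)$. These two Gaussians are within $C\sqrt n/\ell$ of each other.

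Finally, $\|(S-I)f_j\|_1$ is nonincreasing in $j$, so (13) gives $\|S^if_k-f_k\|_1\le C\ell\sqrt{D/k}$. Thus $|\langle g_k-g,f_k\rangle|\le C(\ell\zeta+\sqrt n/\ell)$.

The total error is at most $C(D\eta+D\ell^{-1/2}+\ell\zeta)$. Take $\ell=\lceil(D/\zeta)^{2/3}\rceil$. □

### 4.3 Limits to improvement

**Proposition 1** *Let $V(z)=|z|^2/2$ and $T=1$. For every $x$, and all steps $h_1,\dots,h_N$ with sum $1$, the left side of (1) is at least $c\min\{1,\sqrt m/N\}$.*

**Proof:** Both laws have the form $N(qx,(1-q^2)I)$. For the diffusion $q=e^{-1}$. For the proximal steps,
$$\tfrac12\ge q=\prod_k(1+h_k)^{-1}\ge(1+1/N)^{-N}\ge e^{-1}+c/N.$$
So the means differ by at least $c|x|/N$, and each of the $n$ variances differs by at least $c/N$. The variation distance is therefore at least $c\min\{1,(|x|+\sqrt n)/N\}$. □

The initial height of the potential, unlike $T$ and $R/r$, cannot enter the running time only through its logarithm.

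**Proposition 2** *Even for $n=2$, $T=1$, $r=R=2$ and $\varepsilon=1/4$, any algorithm for the problem of Theorem 2 makes $\Omega(m^{1/4})$ expected evaluations on some input.*

**Proof:** Let $V_0(z)=|z|^2/2$, $x=(a,0)$ and $\rho=b\sqrt a$, where $b$ is a large constant and $a\to\infty$. Fix a smooth $\chi$, supported in $(-1,1)^2$, whose Hessian has norm at most $1$. Choose it so that $\chi(u)=-u_2\psi(u_1)$ for $|u_2|\le\frac12$, where $\psi\ge0$, and $\psi>0$ on $[-\frac12,\frac12]$.

Take $\Omega(a/\rho)=\Omega(m^{1/4})$ disjoint squares of side $2\rho$, with centres $z_i\in[0.5a,0.9a]\times\{0\}$. The potentials
$$V_i(z)=V_0(z)+\rho^2\chi\big((z-z_i)/\rho\big)$$
are convex, and have the same $m$, $r$ and $R$ as $V_0$.

Write $X_t=e^{-t}x+\xi_t+d_t$. Here $\xi_t=\sqrt2\int_0^te^{s-t}dB_s$, and $d_t$ is the contribution of the extra drift, which is zero for $V_0$. Choose a constant $C_0$ such that $\sup_{t\le1}|\xi_t|\le C_0$ with probability at least $0.99$, and assume this event.

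Under $V_i$ the extra drift is $O(\rho)$. So the path spends time $O(\rho/a)$ in the $i$th square, and hence $|d_t|=O(b^2)$. It follows that the path stays within $\rho/2$ of the axis, and spends time $\Omega(\rho/a)$ in the middle half of the square. The second coordinate of $d_1$ is therefore $\Omega(b^2)$.

For large $b$, the second coordinate of $X_1$ thus exceeds $C_0$ under $V_i$, but not under $V_0$. So a correct algorithm, run on $V_0$, must query each square with probability at least $0.48$. □

## 5 Conclusions

For Brownian motion in a convex body, sampling the position at an arbitrary time reduces to $O(\sqrt n/\varepsilon)$ equilibrium sampling problems. The idea of skipping steps, used in [8] to save a polynomial factor, can therefore give an exponential saving. We do not improve the cost of sampling the uniform distribution itself, which we use as a subroutine.

Two restrictions remain. First, our running time is polynomial in $1/\varepsilon$. By Proposition 1, a dependence on $\ln(1/\varepsilon)$ for general potentials would need more than a better choice of step lengths. Second, Theorem 3 requires a Lipschitz potential and a small rejection probability. When a constant fraction of moves is rejected, the effective speed of the walk can vary across the body, and we do not know whether such a walk can be fast-forwarded.
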